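# THE LEAST DISCOUNT FACTOR FOR ARBITRARY STATE AVERAGE COST PROCESSES

Claude

*Autonomous unpublished manuscript*

Discounted cost problems are easier to solve than average cost problems. Ross found that the second kind can sometimes be exchanged for the first. If some fixed state is entered at every step with probability bounded away from zero, the transition probabilities can be altered so that the new discounted problem has the same answer as the old average cost problem, whatever the costs. This paper asks which processes permit such an exchange, and how small the discount factor can be made. Both questions are answered for a Borel state space, finitely many actions and bounded costs. No recurrence or continuity is assumed.

Take several stationary policies, and record for each the long run frequencies of the states and of the state-action pairs. The exchange is possible with discount factor $\beta$ exactly when two things hold. These frequencies must exist and be independent of the initial state. And the disagreement among the state frequencies must never exceed $\beta$ times the disagreement among the state-action frequencies. When an exchange is possible we construct one with the least discount factor.

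For example, suppose a tool of unbounded random life may be kept or replaced at each age. The exchange is possible exactly when the expected remaining life is a bounded function of age. If its supremum is $K$, the least discount factor is $1-1/K$.

## 1. Introduction

The state space $X$ is a Borel subset of a complete separable metric space, and the action set $A$ is finite. Action $k$ in state $x$ costs $C_k(x)$, and the next state has distribution $P_k(x,\cdot)$. All functions and policies are Borel, and costs are bounded. A policy may use the past and may randomize. It is *stationary* if it takes action $k$ with a probability $D_k(x)$ depending only on the present state.

Let $X_t$ and $\Delta_t$ be the state and action at time $t$, and put
$$\phi(x,R)=\limsup_n \frac1n\sum_{t<n}E_R[C_{\Delta_t}(X_t)\mid X_0=x].$$
For a second transition law $P'$ on the same states and actions, let $\psi'(x,\beta,R)$ be the expected $\beta$-discounted cost, and let $V'=\inf_R\psi'(\cdot,\beta,R)$.

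Kernels are signed and have uniformly bounded total variation unless we say otherwise. We write $\sigma(h)=\int h\,d\sigma$, $I$ for the identity kernel, and $h\otimes\sigma$ for the kernel $h(x)\sigma(B)$. For kernels or functions $N_k$ and a stationary $R$, put $N_R=\sum_kD_k N_k$. The norm $\|\cdot\|$ is the supremum norm.

Let $0\le\beta<1$ and let $\nu$ be a probability measure on $X$. We call $(P',\beta,\nu)$ a **reduction** of the process if
$$\inf_R\phi(x,R)=(1-\beta)\,\nu(V')\qquad\text{for every state }x\text{ and every cost }C. \tag{1}$$

Ross [11, Section 3] obtained a reduction with $\beta=1-\alpha$ under his Assumption (I), that $P_k(x,\{0\})\ge\alpha>0$ for some state $0$ and all $x,k$. His proof produces a bounded solution of
$$g+f=\min_k\{C_k+P_kf\}. \tag{2}$$
Gubenko and Štatland [6] replaced the state $0$ by a measure minorizing all one-step transitions. Akian and Gaubert [1], for finite $X$, and Feinberg and Huang [5], for Borel $X$, assumed only that one state is reached in expected time at most $K$. They rescale the costs and obtain the factor $1-1/K$. All these conditions are sufficient ones.

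To state the exact condition, call the process **ergodic** if for each stationary $R$ there is a probability measure $\pi_R$ such that
$$\frac1n\sum_{t<n}P_R^th(x)\to\pi_R(h)\qquad\text{for all }x\text{ and all bounded }h.$$
In that case let $\mu_R(dx,k)=\pi_R(dx)D_k(x)$. For finite signed measures $w_1,\dots,w_m$ dominated by a measure $\kappa$, put
$$\omega(w_1,\dots,w_m)=\int\min_i\frac{dw_i}{d\kappa}\,d\kappa .$$
For probability measures this is Doeblin's coefficient, and $d=1-\omega$ extends the total variation distance to several measures (see [8]). For an ergodic process define
$$\beta^*=\sup\frac{d(\pi_{R_1},\dots,\pi_{R_m})}{d(\mu_{R_1},\dots,\mu_{R_m})}. \tag{3}$$
The supremum is over all finite families of stationary policies, with $0/0=0$.

Our main result, Theorem 2, is that a reduction with factor $\beta$ exists if and only if the process is ergodic and $\beta\ge\beta^*$. Section 2 shows that any reduction preserves the cost of each stationary policy and yields a policy optimal among all policies. Section 3 proves the main result. Section 4 identifies $1/(1-\beta^*)$ with the lifetime of a canonical kernel and bounds it by regeneration times. Section 5 gives examples.

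## 2. Reductions and Optimal Policies

We use the following result of Blackwell [4]. The optimal discounted cost $V'$ is the unique bounded solution of $V'=\min_k\{C_k+\beta P'_kV'\}$, and a stationary deterministic policy which takes minimizing actions attains it.

For an ergodic process let $\bar R$ choose all actions with equal probability, and put $\bar P=P_{\bar R}$, $\lambda=\pi_{\bar R}$, $\bar\mu=\mu_{\bar R}$. For a measure $\mu$ on $Z=X\times A$, write $\mu^X$ for its marginal on $X$, and $\mu P=\sum_k\mu(\cdot,k)P_k$. Two facts will be used repeatedly.

(E1) $\pi_R$ is the only invariant probability of $P_R$, as follows at once from the definition. Hence the measures $\mu_R$ are exactly the probabilities on $Z$ with $\mu^X=\mu P$, and they form a convex set.

(E2) $\pi_R\ll\lambda$, and so $\mu_R\ll\bar\mu$. Indeed, if $\lambda(B)=0$, then for some $x$ we have $\bar P^t(x,B)=0$ for all $t$. Since $P_R\le|A|\bar P$, it follows that $\pi_R(B)=0$.

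Ross remarked that identity (5) below does not in itself show that the discount optimal policy is average optimal. The second half of the next proof shows that it does if it holds for every cost. No solution of (2) is needed.

**Theorem 1:** $(P',\beta,\nu)$ is a reduction if and only if the process is ergodic and
$$\pi_R=(1-\beta)\nu+\beta\pi_RP'_R\qquad\text{for every stationary }R. \tag{4}$$
In that case
$$\phi(x,R)=\mu_R(C)=(1-\beta)\int\psi'(y,\beta,R)\,\nu(dy) \tag{5}$$
for all $x$, all $C$ and all stationary $R$. Every stationary policy which is $\beta$-optimal for $P'$ is therefore average cost optimal for $P$ among all policies.

**Proof:** Equation (4) is equivalent to $\pi_R=(1-\beta)\sum_t\beta^t\nu (P'_R)^t$, so for an ergodic process it implies (5).

*Necessity.* Fix a stationary $R$ and let $\pi=(1-\beta)\sum_t\beta^t\nu(P'_R)^t$. Given a bounded $h$, put $u=\sum_t\beta^t(P'_R)^th$ and $C_k=u-\beta P'_ku$. Then $V'=u$ and $C_R=h$, so (1) gives
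$$\limsup_n\frac1n\sum_{t<n}P_R^th(x)\ge\pi(h)\qquad\text{for all }x.$$
Taking $h=\pm(h_1-P_Rh_1)$ shows that $\pi$ is invariant. Taking $h=1_B$ shows that $B$ is visited from every state with probability at least $\pi(B)$. By Lévy's zero-one law, a set with $\pi(B)>0$ is then visited infinitely often with probability one.

Thus $P_R$ is positive Harris recurrent. For such a chain the time averages of a bounded $h$ converge almost surely to $\pi(h)$ from every initial state [9, Theorem 17.1.7]. This gives ergodicity and (4).

*Sufficiency.* Fix $C$ and let $g=(1-\beta)\nu(V')$. By (5), $\mu_R(C)\ge g$ for every stationary $R$, with equality for a $\beta$-optimal one. Let $g_0=0$ and $g_{n+1}=\min_k\{C_k+P_kg_n\}$, so that $g_n$ is the optimal $n$-stage cost. Then
$$\limsup_n g_n(x)/n\le\inf_R\phi(x,R)\le g. \tag{6}$$
We must show that the left side is at least $g$. The plan is to follow an optimal $n$-stage policy and then return to the initial distribution in time $o(n)$.

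First, the series for $\pi_R$ and the bound $P'_R\le|A|P'_{\bar R}$ give
$$\pi_R(B)\le|A|^m\lambda(B)+\beta^m\qquad\text{for all }m\ge1,\ B\text{ and stationary }R. \tag{7}$$

Next we set up a regeneration of the kind used by Nummelin [10]. Under $\bar P$ every set of positive $\lambda$-measure can be reached from every state. By the existence theorem for small sets [9, Theorem 5.2.2] there are $m\ge1$, a probability $\eta_0$, and a function $s_0\ge0$ with $\lambda(s_0)>0$, such that $\bar P^m\ge s_0\otimes\eta_0$. Put
$$W=\sum_{t\ge0}2^{-t-1}\bar P^t,\qquad \eta=\eta_0W,\qquad s=2^{-m}s_0 .$$
Then $W\ge s\otimes\eta$, $\ W(I-\bar P)=I-W$, $\ \eta\bar P\le2\eta$, and $\lambda\ll\eta$.

Let $U=\sum_{i\ge0}(W-s\otimes\eta)^i$ and $u=U1$; these may take infinite values. Iterating $\lambda=\lambda(s)\eta+\lambda(W-s\otimes\eta)$ gives $\lambda\ge\lambda(s)\eta U$. Hence $\eta(u)<\infty$, and $u$ is finite $\lambda$-almost everywhere. By (7),
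$$\varepsilon_j=\sup_R\pi_R(u>j)\to0\qquad\text{as }j\to\infty.$$
Also $U(x,\{u\le j\})\le j$ for all $x$. This follows by conditioning on the first entrance into $\{u\le j\}$ of the killed chain with kernel $W-s\otimes\eta$, whose expected lifetime is $u$.

Now start with distribution $\eta$ and use an optimal $n$-stage policy. Let $w$ be the sum of the distributions of $(X_t,\Delta_t)$ for $t<n$, and let $\xi$ be the distribution of $X_n$. Then $w^X-wP=\eta-\xi$. Since $\xi\le(2|A|)^n\eta$, the measure $r=\xi UW$ has finite mass $\ell_n=\xi(u)$. Moreover
$$r-r\bar P=\xi U(I-W)=\xi-\xi U(s)\,\eta=\xi-\eta,$$
where the last step holds because the left side has total mass zero.

By (E1), the sum of $w$ and the product of $r$ with the uniform distribution on $A$ equals $(n+\ell_n)\mu_R$ for some stationary $R$. Since $r\ge\frac12\xi U$, we get
$$\tfrac12(\ell_n-j)\le r(u>j)\le(n+\ell_n)\varepsilon_j,\qquad \eta(g_n)+\|C\|\ell_n\ge(n+\ell_n)g .$$
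The first inequalities give $\ell_n/n\to0$. The last then gives $\liminf\eta(g_n/n)\ge g$. Together with (6), this shows that $g_n/n\to g$ in $L^1(\eta)$.

Choose a subsequence which converges $\eta$-almost everywhere, and let $\underline g(x)$ be the lower limit of $g_n(x)/n$ along it. Since $\|g_{n+1}-g_n\|\le\|C\|$, Fatou's lemma gives $\underline g\ge\min_kP_k\underline g=P_R\underline g$ for some stationary $R$. Iterating and averaging gives $\underline g(x)\ge\pi_R(\underline g)$ for every $x$. By (E2), $\pi_R(\underline g)=g$. Thus equality holds in (6). QED.

## 3. A Necessary and Sufficient Condition

The first lemma combines the Hoffman–Veinott weighting [14], used in [1] and [5], with fictitious self-transitions as in Schweitzer [13].

**Lemma 1:** Let the process be ergodic. Suppose there are nonnegative kernels $Q_k$, a finite nonnegative measure $\rho$, a function $\tau\ge1$ and a constant $H$ such that
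$$\pi_R(I-Q_R)=\rho\ \text{ for all stationary }R,\qquad 1+Q_k\tau\le\tau\le H\ \text{ for all }k. \tag{8}$$
Then there is a reduction with $\beta=1-1/H$.

**Proof:** Let $\Theta$ be the kernel of multiplication by $\tau/H$, and put
$$S_k=I-(I-Q_k)\Theta=I-\Theta+Q_k\Theta .$$
Then $S_k\ge0$ and $S_k1\le\beta$. Also $\pi_R(I-S_R)=\rho\Theta$, so $\rho\Theta$ has mass at least $1-\beta$. Let $\nu$ be the probability proportional to $\rho\Theta$, and define $P'$ by
$$\beta P'_k=S_k+(\beta-S_k1)\otimes\nu .$$
(If $\beta=0$, any $P'$ will do.) Now $\pi_R(I-\beta P'_R)$ is a multiple of $\nu$ with mass $1-\beta$. This is (4), and Theorem 1 applies. QED.

The arguments below lead at first to a discounted problem in which some probabilities may be negative. For an ergodic process, call a family of kernels $\Lambda_k$ and a finite signed measure $\sigma$ a **signed reduction with bound $K$** if the following hold.

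(a) $\pi_R\Lambda_R=\sigma$ for every stationary $R$.

(b) For each stationary deterministic $R$ there is a kernel $G_R\ge I$ with $G_R\Lambda_R=I$ and $G_R1\le K$.

(c) For each Borel set $F$ there is a bounded $v_F$ with $\max_k\Lambda_kv_F=1_F$.

If $\Lambda_k=I-\beta T_k$ for a transition law $T$, then (b) holds with $G_R=\sum_t\beta^tT_R^t$ and $K=1/(1-\beta)$, and (c) is Blackwell's result. In particular, by (4), every reduction gives a signed reduction with $\sigma=(1-\beta)\nu$.

Define
$$a_F(x,k)=1_F(x)-\Lambda_kv_F(x)\ge0 .$$
This is the regret of action $k$ for a controller whose only aim is to avoid $F$. Fix finite Borel partitions $\mathcal F_1,\mathcal F_2,\dots$ of $X$, each refining the last, whose cells generate the Borel sets. Let $\mathcal A$ be the algebra of finite unions of cells. The next lemma restores positivity by using the regrets themselves as transition weights.

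**Lemma 2:** Given a signed reduction with bound $K$, there is a kernel $M\ge I$ such that $Q_k=I-\Lambda_kM$ and $\rho=\sigma M$ are nonnegative, and
$$Q_k(x,B)=\lim_n\sum_{F\in\mathcal F_n,\ F\subset B}a_F(x,k)\qquad(B\in\mathcal A). \tag{9}$$
Moreover (8) holds with $H=K$ and
$$\tau=\lim_n\tau_n,\qquad \tau_0=0,\qquad\tau_{n+1}=1+\max_kQ_k\tau_n. \tag{10}$$

**Proof:** We have $\Lambda_Rv_F\le1_F$ for every stationary $R$, with equality for some deterministic one. Applying $G_R$ and $\pi_R$ gives
$$v_F=\min_RG_R1_F,\qquad\sigma(v_F)=\min_R\pi_R(F). \tag{11}$$
The first minimum is over stationary deterministic policies and the second over all stationary policies. Hence $v_F\ge1_F$, $\ \sigma(v_F)\ge0$, and $v_{F\cup F'}\ge v_F+v_{F'}$ for disjoint $F,F'$.

For $B\in\mathcal A$, the sums $\sum_{F\in\mathcal F_n,\,F\subset B}v_F(x)$ therefore decrease in $n$ once $B$ is a union of cells of $\mathcal F_n$. Call the limit $M(x,B)$. It is additive in $B$, and for any fixed stationary deterministic $R$,
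$$1_B(x)\le M(x,B)\le G_R(x,B).$$
Being dominated by a finite measure, $M(x,\cdot)$ is countably additive on $\mathcal A$ and extends to a measure. By the monotone class theorem, $M$ is a kernel and $M\ge I$.

Bounded convergence gives (9), and also $\rho(B)\ge0$, for $B\in\mathcal A$. So $Q_k$ and $\rho$ are nonnegative. By (a), $\pi_R(I-Q_R)=\sigma M=\rho$.

It remains to bound $\tau$. For stationary deterministic $R$ we have $G_R(I-Q_R)=M\ge I$, that is, $G_R\ge I+G_RQ_R$. Iteration gives $G_R\ge\sum_tQ_R^t$. Thus
$$t_R=\sum_tQ_R^t1\le K .$$

We now use policy improvement (compare [5, Proposition 1]). Let $R^+$ take an action maximizing $Q_kt_R$ at each state, and put $t^+=1+Q_{R^+}t_R$. Then $t_R\le t^+\le1+Q_{R^+}t^+$. Iterate the last inequality. Since $t^+$ is bounded and $Q_{R^+}^n1\to0$, we obtain $t^+\le t_{R^+}$.

Repeated improvement therefore gives an increasing sequence whose limit $t$ satisfies $1+\max_kQ_kt\le t\le K$. By induction $\tau_n\le t$. The $\tau_n$ increase, and monotone convergence gives $\tau=1+\max_kQ_k\tau\le K$. QED.

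The separation argument in the next proof is the one used in the comparison of statistical experiments by Blackwell [3] and Le Cam [7]. Here the policy plays the part of the unknown parameter.

**Theorem 2:** Let $0\le\beta<1$. A reduction with discount factor $\beta$ exists if and only if the process is ergodic and
$$d(\pi_{R_1},\dots,\pi_{R_m})\le\beta\,d(\mu_{R_1},\dots,\mu_{R_m}) \tag{12}$$
for every finite family of stationary policies. Thus for an ergodic process the set of possible factors is exactly $[\beta^*,1)$.

**Proof:** *Necessity.* Let $\underline\mu$ be the greatest measure lying below all the $\mu_{R_i}$. By (4), every $\pi_{R_i}$ lies above $(1-\beta)\nu+\beta\underline\mu P'$. This measure has mass $1-\beta\,d(\mu_{R_1},\dots,\mu_{R_m})$, which gives (12).

*Sufficiency.* Let $\mathcal L$ be the linear span of the measures $\mu_R-\bar\mu$. We first show that
$$\beta\,\omega(w_1,\dots,w_l)\le\omega(w_1^X,\dots,w_l^X)\qquad\text{for all }w_1,\dots,w_l\in\mathcal L. \tag{13}$$
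The $w_j$ are combinations, with coefficients summing to zero, of finitely many measures $\mu_R$. Let $\mu$ be the average of these measures. For small $\varepsilon>0$, each $\mu+\varepsilon w_j$ is a convex combination of them, and so by (E1) is itself some $\mu_R$. For this family $d=-\varepsilon\,\omega(w_1,\dots,w_l)$, and for its marginals $d=-\varepsilon\,\omega(w_1^X,\dots,w_l^X)$. So (12) gives (13).

We next find a transition law $T$ such that
$$w^X=\beta\,wT\qquad\text{for all }w\in\mathcal L. \tag{14}$$
Only the Borel structure of $X$ matters, so by the isomorphism theorem we may take $X$ to be compact metric. The measures $\bar\mu(dz)T(z,dy)$ are exactly the probabilities on $Z\times X$ with first marginal $\bar\mu$. They form a weakly compact convex set. For $w\in\mathcal L$ and continuous $h$, the affine function $T\mapsto wT(h)$ is continuous on this set. Indeed $dw/d\bar\mu$ exists by (E2) and can be approximated in $L^1(\bar\mu)$ by continuous functions.

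By compactness it is enough to solve finitely many equations $w_i^X(h_i)=\beta w_iT(h_i)$, with $w_i\in\mathcal L$ and $h_i$ continuous. Suppose this is impossible. By the separation theorem, after multiplying the $h_i$ by constants, there is a $\delta>0$ with
$$\beta\sum_iw_iT(h_i)\ge\sum_iw_i^X(h_i)+\delta\qquad\text{for all }T. \tag{15}$$
By uniform approximation, and after halving $\delta$, we may instead assume that all the $h_i$ are constant on the nonempty cells $B_1,\dots,B_l$ of a finite Borel partition.

Choose $y_j\in B_j$ and put $\tilde w_j=\sum_ih_i(y_j)w_i$. Let $T$ send $z$ to the point $y_j$, where $j$ is the first index minimizing $(d\tilde w_j/d\bar\mu)(z)$. The left side of (15) is then $\beta\,\omega(\tilde w_1,\dots,\tilde w_l)$, while
$$\sum_iw_i^X(h_i)=\sum_j\tilde w_j^X(B_j)\ge\omega(\tilde w_1^X,\dots,\tilde w_l^X).$$
This contradicts (13), and so (14) has a solution.

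Put $\Lambda_k=I-\beta T_k$. By (14), the signed measure $\sigma=\pi_R\Lambda_R=\mu_R^X-\beta\mu_RT$ does not depend on $R$. We thus have a signed reduction with bound $1/(1-\beta)$. Lemmas 2 and 1 turn it into a reduction with the same $\beta$. QED.

## 4. The Least Discount Factor

The construction of Lemma 2 gives essentially the same kernel from every starting point, and this kernel attains $\beta^*$. Below, "a.e." and the essential supremum refer to $\lambda$.

**Theorem 3:** Suppose an ergodic process has a signed reduction, and let $Q$ and $\tau$ be given by (9) and (10). Then $Q_k(x,\cdot)$ and $\tau(x)$ are a.e. independent of the signed reduction used, and
$$\frac1{1-\beta^*}=\operatorname{ess\,sup}\tau .$$

**Proof:** Let $H=\operatorname{ess\,sup}\tau$. On the null set $\{\tau>H\}$ replace $Q_k(x,\cdot)$ by $0$ and $\tau(x)$ by $1$. By (E2), (8) still holds, now with this $H$. So Lemma 1 gives a reduction with factor $1-1/H$.

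Return to the unmodified $Q$ and $\tau$. Let $(P',\beta,\nu)$ be any reduction, and mark with primes the objects obtained from $\Lambda'_k=I-\beta P'_k$ and $\sigma'=(1-\beta)\nu$. Since $\tau'\le1/(1-\beta)$, it suffices to show that $Q=Q'$ and $\tau=\tau'$ a.e.

By (4) and (8), $\lambda\ge\beta\lambda P'_{\bar R}$ and $\lambda\ge\lambda Q_{\bar R}$. So the kernels $\beta P'_k$ and $Q_k$ preserve a.e. equality of functions.

Fix a cell $F$ and let $e=a_F-a'_F$. By (a) and (11),
$$\mu_R(a_F)=\pi_R(F)-\min_{R'}\pi_{R'}(F)=\mu_R(a'_F).$$
Hence $\mu_R(e)=0$ for every stationary $R$. Let $u$ be the optimal $\beta$-discounted cost under $P'$ for the cost $e$. By (5), $\sigma'(u)=0$. The function $e_k-\Lambda'_ku$ is nonnegative, and its $\bar\mu$-integral is $\bar\mu(e)-\sigma'(u)=0$. Therefore $e_k=\Lambda'_ku$ a.e. for every $k$, and $u=G'_Re_R$ a.e. for every stationary deterministic $R$.

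Choosing $R$ with $(a_F)_R=0$ gives $u\le0$ a.e. Choosing $R$ with $(a'_F)_R=0$ gives $u\ge0$ a.e. Thus $u=0$ a.e., and so $a_F=a'_F$ a.e. There are only countably many cells, so (9) gives $Q=Q'$ a.e. Induction in (10) then gives $\tau=\tau'$ a.e. QED.

To apply Theorem 3 one needs a signed reduction. The following assumption provides one.

**Assumption (II):** There are a probability $\nu_0$ and a constant $K$ with this property. For each stationary deterministic $R$ there is a stopping time $\zeta\ge1$, possibly randomized, such that from every initial state $E_R\zeta\le K$ and $X_\zeta$ has distribution $\nu_0$.

The conditions of [11] and [6] imply this with $K=1/\alpha$, where $\alpha$ is the mass of the minorant. The hitting time condition of [1] and [5] is the case where $\nu_0$ is a point mass.

**Theorem 4:** Under Assumption (II) the process is ergodic, and the following hold.

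(i) $\beta^*\le1-1/K$.

(ii) Equation (2) has a bounded solution for every cost. Theorem 3 applies with
$$a_F(x,k)=P_kf_F(x)-\min_jP_jf_F(x),$$
where $f_F$ is a bounded solution of (2) for the cost $1_F$.

(iii) There are a reduction with $\beta=1-1/K$ and a kernel $J$, both independent of the cost, such that $g=(1-\beta)\nu(V')$ and $f=J(V'-\nu(V'))$ solve (2). At every state the minimizing actions in (2) are those of the discounted problem.

**Proof:** For stationary deterministic $R$ let $N_R(x,B)=E_R[\sum_{t<\zeta}1_B(X_t)\mid X_0=x]$. Then
$$N_R\ge I,\qquad N_R1\le K,\qquad N_R(I-P_R)=I-1\otimes\nu_0 .$$
For any stationary $R$ and bounded $f$ there are stationary deterministic $R_1,R_2$ with $(I-P_{R_1})f\le(I-P_R)f\le(I-P_{R_2})f$. Applying $N_{R_1}$ to the first inequality and $N_{R_2}$ to the second gives
$$\|f-\nu_0(f)\|\le K\|f-P_Rf\|. \tag{16}$$

Let $\Pi_n=n^{-1}\sum_{t<n}P_R^t$ and $\|h\|\le1$. By (16), $\Pi_nh$ is uniformly within $2K/n$ of the constant $\nu_0\Pi_n(h)$. Since $\Pi_m\Pi_n=\Pi_n\Pi_m$, the constants for $m$ and $n$ differ by at most $2K/m+2K/n$. So $\nu_0\Pi_n$ converges in total variation, and the process is ergodic.

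We next solve (2). The first step is the usual vanishing discount argument (see [12]). Let $V_\gamma$ be the optimal $\gamma$-discounted cost under $P$, and put $f_\gamma=V_\gamma-\nu_0(V_\gamma)$. Applying (16) with a $\gamma$-optimal policy gives $\|f_\gamma\|\le2K\|C\|$.

Take $\gamma\to1$ along a sequence for which $(1-\gamma)\nu_0(V_\gamma)$ tends to a limit $g$. Let $\underline f$ and $\bar f$ be the lower and upper limits of $f_\gamma$, and put $\Gamma f=\min_k\{C_k+P_kf\}-g$. Fatou's lemma gives $\Gamma\underline f\le\underline f$ and $\Gamma\bar f\ge\bar f$. So $\Gamma^n\underline f$ decreases and stays above $\bar f-\|\bar f-\underline f\|$. Its limit is a bounded solution of (2).

Now put
$$\Lambda_k=I-P_k+K^{-1}1\otimes\nu_0,\qquad\sigma=\nu_0/K .$$
Condition (a) is clear. Condition (b) holds with $G_R=N_R+(K-N_R1)\otimes\pi_R$. For (c), take a solution $(g,f_F)$ of (2) for the cost $1_F$, and add a constant to $f_F$ so that $\nu_0(f_F)=Kg$. Then $\max_k\Lambda_kf_F=1_F$. We have a signed reduction with bound $K$, which proves (i) and (ii).

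For (iii), use the reduction given by Lemmas 2 and 1 with $H=K$, and put $J=M\Theta$. Let $f'=V'-\nu(V')$ and $f=Jf'$. Then
$$g+f'=\min_k\{C_k+\beta P'_kf'\}.$$
Since $\nu(f')=0$ and $\nu$ is proportional to $\rho\Theta$, we have $\sigma(f)=\rho\Theta(f')=0$. Hence for every $k$,
$$(I-\beta P'_k)f'=(I-Q_k)\Theta f'=\Lambda_kf=(I-P_k)f .$$
This gives (2), with the same minimizing actions. QED.

**Remark:** Identities like the last one appear in Batra's classification [2] of finite discounted processes which, at a common discount factor, have the same optimal actions for all rewards.

**Corollary 1:** Suppose $P_R^m(x,\cdot)\ge\alpha\nu_0$ for all $x$ and all stationary deterministic $R$, where $\alpha>0$, $m\ge1$ and $\nu_0$ is a probability. Then there is a reduction with $\beta=1-\alpha/m$.

**Proof:** Choose a jointly Borel $s(x,y)\in[0,1]$ with $\alpha\nu_0(dy)=s(x,y)P_R^m(x,dy)$. At time $jm$, $j\ge1$, stop with probability $s(X_{(j-1)m},X_{jm})$. This gives Assumption (II) with $K=m/\alpha$. QED.

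**Corollary 2:** If $X$ is finite, a reduction exists if and only if some state can be reached from every state under every stationary deterministic policy.

**Proof:** Given a reduction, choose $y$ with $\nu(\{y\})>0$. By (4), $\pi_R(\{y\})>0$ for all $R$, so by ergodicity $y$ can be reached from every state. Conversely, the first positive time at which such a state is visited satisfies Assumption (II). QED.

For finite $X$, then, the recurrence condition of [1] is necessary. Example 4 shows that for arbitrary $X$ it is not.

## 5. Examples

**Example 1.** Let the state be the age $j=0,1,\dots$ of a tool. Suppose $1=s_0\ge s_1\ge\cdots>0$ and $\sum s_j<\infty$. Keeping the tool leads to $j+1$ with probability $s_{j+1}/s_j$, and otherwise to $0$. Replacing it leads to $0$. Let $L_j=\sum_{i\ge j}s_i/s_j$ be the expected remaining life. Every policy reaches $0$ from $j$ in expected time at most $L_j$, so the process is ergodic.

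Let $R_1$ never replace, and let $R_2$ replace only at age $j$. Then $\pi_{R_1}(i)=s_i/L_0$. The probability $\pi_{R_2}(i)$ is at least this for $i\le j$, and is zero for $i>j$. Hence
$$d(\pi_{R_1},\pi_{R_2})=\sum_{i>j}s_i/L_0,\qquad d(\mu_{R_1},\mu_{R_2})=\sum_{i\ge j}s_i/L_0 .$$
The ratio is $1-1/L_j$. Together with Theorem 4 this gives
$$\beta^*=1-1/\sup_jL_j .$$
So the bound in Theorem 4(i) can be attained. If $s_j=(j+1)^{-2}$ there is no reduction, although every stationary policy spends at least the fraction $1/L_0$ of its time in state $0$.

**Example 2.** Let $X=\{0,1\}$, with $P_k(0,1)=p_k>0$ and $P_k(1,0)=q_k>0$. Write $p_-,p_+$ for the least and greatest $p_k$, and similarly $q_-,q_+$. Theorem 4(ii) gives
$$Q_k=\begin{pmatrix}\dfrac{p_+-p_k}{p_++q_-}&\dfrac{p_k-p_-}{p_-+q_+}\\[2ex]\dfrac{q_k-q_-}{p_++q_-}&\dfrac{q_+-q_k}{p_-+q_+}\end{pmatrix},\qquad \tau=\frac1{p_-+q_-}\begin{pmatrix}p_++q_-\\ p_-+q_+\end{pmatrix}.$$
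Here $\tau=1+Q_k\tau$ for every $k$. By Theorem 3,
$$\beta^*=\frac{c}{c+p_-+q_-},\qquad c=\max(p_+-p_-,\ q_+-q_-).$$
If all $p_k$ and $q_k$ are multiplied by $\varepsilon\to0$, the factors of [11], [6], [1] and [5] tend to $1$, while $\beta^*$ does not change.

**Example 3.** Let $X=A=\{1,\dots,n\}$ with $n\ge3$, and let action $k$ lead to a state chosen uniformly from those other than $k$. Any two transition distributions overlap, so the process is ergodic. For the $n$ constant policies both values of $d$ in (12) equal $1$. Hence there is no reduction.

Smaller families do not detect this. If $\theta_R$ is the action marginal of $\mu_R$, then $\pi_R(y)=(1-\theta_R(y))/(n-1)$. For $m$ policies, the inequality $\max_i\theta_{R_i}\le\sum_i\theta_{R_i}-(m-1)\min_i\theta_{R_i}$ gives
$$d(\pi_{R_1},\dots,\pi_{R_m})\le\frac{m-1}{n-1}\,d(\theta_{R_1},\dots,\theta_{R_m})\le\frac{m-1}{n-1}\,d(\mu_{R_1},\dots,\mu_{R_m}).$$
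So no fixed bound can be placed on the size of the families in Theorem 2.

**Example 4.** Let $X=[0,1]^m$ with $m\ge2$. Suppose $(x_1,\dots,x_m)$ moves to $(x_2,\dots,x_m,Y)$, where $Y$ has a density which depends on the state and action and is at least $\varepsilon>0$. The one-step distributions from states with different $x_2$ are mutually singular. After $m$ steps every single state has probability zero. Thus none of the conditions of [11], [6], [1] and [5] holds. But $P_R^m$ dominates $\varepsilon^m$ times Lebesgue measure, so Corollary 1 gives a reduction with $\beta=1-\varepsilon^m/m$.

## 6. Concluding Remarks

By (5), a reduction preserves the state-action frequencies of every stationary policy. It therefore also applies to constrained problems over stationary policies.

Allowing the costs to be rescaled, and the discount factor to vary with the state and action, does not enlarge the class of ergodic processes for which these frequencies can be reproduced. Suppose $\pi_R=\sigma\sum_tS_R^t\Theta$ for all stationary $R$. Here $\sigma\ge0$, $S_k\ge0$, $S_k1\le\beta<1$, and $\Theta$ is multiplication by a function $\theta$ bounded away from $0$ and $\infty$. Then Lemma 1 applies with $Q_k=\Theta^{-1}S_k\Theta$, $\rho=\sigma\Theta$ and $\tau=\|\theta\|/((1-\beta)\theta)$.

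The finiteness of $A$ was used to dominate all policies by $\bar R$ and to attain minima. We make no claim for infinite action sets.

## REFERENCES

[1] Akian, M. and Gaubert, S. (2013). Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial. arXiv:1310.4953.

[2] Batra, N. (2026). From optimal actions to world models: identifiability of transition kernels in discounted MDPs. arXiv:2608.07301.

[3] Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

[4] Blackwell, D. (1965). Discounted dynamic programming. *Ann. Math. Statist.* 36, 226–235.

[5] Feinberg, E. A. and Huang, J. (2019). On the reduction of total-cost and average-cost MDPs to discounted MDPs. *Naval Res. Logist.* 66, 38–56.

[6] Gubenko, L. G. and Štatland, E. S. (1975). On controlled, discrete-time Markov decision processes. *Theory Probab. Math. Statist.* 7, 47–61.

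[7] Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35, 1419–1455.

[8] Makur, A. and Singh, J. (2023). Doeblin coefficients and related measures. arXiv:2309.08475.

[9] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer, London.

[10] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* 43, 309–318.

[11] Ross, S. M. (1968). Arbitrary state Markovian decision processes. Technical Report 105, Department of Statistics, Stanford University; *Ann. Math. Statist.* 39, 2118–2122.

[12] Schäl, M. (1993). Average optimality in dynamic programming with general state space. *Math. Oper. Res.* 18, 163–172.

[13] Schweitzer, P. J. (1971). Iterative solution of the functional equations of undiscounted Markov renewal programming. *J. Math. Anal. Appl.* 34, 495–501.

[14] Veinott, A. F. (1969). Discrete dynamic programming with sensitive discount optimality criteria. *Ann. Math. Statist.* 40, 1635–1660.
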